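\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\T}{^\top}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\UU}{\mathcal U}
\newcommand{\BB}{\mathcal B}
\newcommand{\FU}{\mathfrak U}
\newcommand{\Ab}{\mathsf A}
\newcommand{\Hb}{\mathsf H}
\newcommand{\Ib}{\mathsf I}
\newcommand{\Qb}{\mathsf Q}
\newcommand{\e}{\mathbf e}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\dd}{\bm\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\irg}[2]{[{#1}\!:\!{#2}]}
\DeclareMathOperator{\spr}{sp}

\title{Adversarial Motzkin--Straus programs: exponential edge penalties are necessary and sufficient for local equivalence}
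\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bomze, Faccio, Rinaldi and Spisso encode the largest clique common to a family of graphs in a penalized min-max program on the simplex. They ask whether the local solutions of this or a related model can be made to correspond to the maximal common cliques. We show that for their model this fails already with two graphs on nine vertices, however large the penalty. We then give each pair of vertices its own penalty, fixed before the adversary chooses the graphs, and omit the auxiliary variables of the model. Local equivalence can now be achieved, but only at an exponential price. Against all families of at most $m$ graphs on $n$ vertices, each missing at most three edges, the ratio of the largest to the smallest penalty must be $2^{\Omega(\min\{m,n\})}$, and $2^{O(\min\{m,n\}\log^2 n)}$ is enough. Against all families of graphs, the bounds are $2^{\Omega(n)}$ and $2^{O(n^3\log n)}$. The lower bound also holds with the relaxed auxiliary variables, in the parameter range of the known global equivalence. It rests on a construction that places a spurious solution with exponential accuracy. The upper bound follows from an isolation argument for local minimizers.
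\end{abstract}

\section{Introduction}\label{sec:intro}

We write $\irg ab$ for the integers from $a$ to $b$. All graphs are simple and have the vertex set $V=\irg1n$, $n\ge2$, and a pair $\{i,j\}\in\binom V2$ is abbreviated to $ij$. The unit vectors of $\R^n$ are $\e_1,\dots,\e_n$, their sum is $\e$, and $\Delta^V=\{\x\in\R^n_+:\e\T\x=1\}$. For $S\subseteq V$ put $\e_S=\sum_{i\in S}\e_i$. If $S\neq\emptyset$, its characteristic vector is $\x(S)=\e_S/|S|$.

Motzkin and Straus~\cite{MS} expressed the clique number of a graph $\G$ through the maximum of $\x\T\Ab_\G\x$ over $\Delta^V$, where $\Ab_\G$ is the adjacency matrix. This program can have spurious local solutions, whose support is not a clique~\cite{PJ}. Bomze~\cite{Bomze} removed them by adding $\frac12\|\x\|^2$ to the objective. The local solutions are then exactly the characteristic vectors of the maximal cliques, so that any method which finds a local solution finds a maximal clique.

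In~\cite{HR}, Hungerford and Rinaldi established this local equivalence for a broad class of regularizers, including $\alpha\|\x\|^2$ with $0<\alpha<1$. Formulations in which each non-edge has its own coefficient appear in~\cite{GHPR,BPS}. Where related models need a penalty, a small one is typically enough. For bicliques, a penalty linear in the order of the graph gives local equivalence~\cite{GG}, and the threshold that excludes spurious solutions was recently lowered in~\cite{EG}. In~\cite{MEW}, the ratio of the largest to the smallest coefficient is used as one measure of the cost of a simplex formulation.

Bomze, Faccio, Rinaldi and Spisso~\cite{BFRS} extended the Motzkin--Straus approach to a game. An adversary holds a family of graphs, unknown to the clique seeker, and answers each point of the simplex with the least favorable one. The seeker wants a large \emph{common clique}, that is, a set which is a clique in every graph of the family. The main theorems of~\cite{BFRS} concern global solutions. Local equivalence is obtained there only after restricting the feasible set to points already supported on common cliques~\cite[Proposition~3]{BFRS}. The unrestricted question, for that model or a related one, is left open in~\cite[Section~5]{BFRS}.

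In this paper, we determine how far the choice of penalties can go towards this goal.

\subsection{Preliminary formulation}\label{subsec:prelim}

We identify a graph with its set $B\subseteq\binom V2$ of \emph{missing} edges, and call $B$ a \emph{scenario}. An \emph{uncertainty set} $\UU$ is a nonempty family of scenarios. Given positive weights $\w=(w_{ij})$, one for each pair, let
\[
p_B(\x):=\sum_{ij\in B}w_{ij}x_ix_j\,,\qquad P(\x):=\max_{B\in\UU}p_B(\x)\,,\qquad \Phi(\x):=\tfrac12\|\x\|^2+P(\x)\,.
\]
For $\x\ge0$, the penalty $P(\x)$ vanishes exactly when the support of $\x$ is a common clique. For $\gamma>0$ and $0<\eps\le 1/n$, consider
\begin{equation}\label{eq:full}
\min\Big\{\Phi(\x)-\frac1{2\gamma}\|\y\|^2:\ \x\in\Delta^V,\ \ \eps\y\le\x\le\y,\ \ 0\le\y\le\e\Big\}\,.
\end{equation}
Up to sign and an additive constant, the continuous model of~\cite{BFRS} is~\eqref{eq:full} with the uniform weights $w_{ij}=2(1+\beta)$, where $\beta>0$ is their penalty parameter. Their global results~\cite[Theorems~1 and~2]{BFRS} assume a lower bound on $\beta$ which implies
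\begin{equation}\label{eq:range}
w_{ij}>\Big(1-\frac1{2(n-1)}+\frac n{2\gamma}\Big)\frac1{\eps^2}\quad\text{for all }ij\,.
\end{equation}
We also consider the model without the auxiliary variables $\y$,
\begin{equation}\label{eq:plain}
\min_{\x\in\Delta^V}\Phi(\x)\,.
\end{equation}

\begin{definition}
The weights $\w$ are \emph{locally exact} for $\UU$ if the local minimizers of~\eqref{eq:plain} are exactly the vectors $\x(C)$ with $C$ a maximal common clique. The \emph{spread} of $\w$ is $\spr(\w):=w_{\max}/w_{\min}$, the ratio of the largest to the smallest weight.
\end{definition}

Since $\Phi(\x(C))=1/(2|C|)$ for a common clique $C$, local exactness implies that the global minimizers correspond to the maximum common cliques. For a single scenario, every uniform weight greater than $1$ is locally exact~\cite{Bomze,HR}.

Two scenarios behave differently. Split nine vertices into triples $T_1,T_2,T_3$, and let $Q$ contain one vertex from each triple. Let $B_1$ consist of the pairs that meet two different triples and are not contained in $Q$. Let $B_2$ consist of the pairs with exactly one end in $Q$. The point
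\begin{equation}\label{eq:nine}
x_i=\tfrac16\quad(i\in Q)\,,\qquad x_i=\tfrac1{12}\quad(i\notin Q)
\end{equation}
is then a spurious strict local minimizer for every $\beta>0$ (Proposition~\ref{prop:nine}). This example relies on symmetry, so one might hope that mildly unequal weights remove all such points. As the seeker does not know $\UU$, the same weights would have to serve for every uncertainty set under consideration.

\subsection{Contributions}\label{subsec:contrib}

Let $\FU(n,m,r)$ be the class of uncertainty sets on $V$ with at most $m$ scenarios, each having at most $r$ missing edges. Let $\Gamma(n,m,r)$ be the infimum of $\spr(\w)$ over the weights that are locally exact for all members of this class. We prove that, for $r\ge3$ and $\mu:=\min\{m,n\}\ge10^6$,
\begin{equation}\label{eq:main}
10^{-5}\mu\ \le\ \log_2\Gamma(n,m,r)\ \le\ O(r\mu\log^2n)\,.
\end{equation}
For fixed $r$, this determines the exponent up to a factor $O(\log^2n)$. No attempt has been made to optimize the constants. The two inequalities are our two contributions.

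\begin{itemize}
\item For \emph{every} choice of weights with spread at most $2^{\mu/10^5}$, we find an uncertainty set in $\FU(n,\mu,3)$ on which local exactness fails. If all weights are at least $\mu/2$, the failure is a spurious strict local minimizer whose support is all of $V$. Such a minimizer also exists for~\eqref{eq:full}, for all $\eps$ and $\gamma$ satisfying~\eqref{eq:range}. So in that range, the global theorems of~\cite{BFRS} cannot be extended to all local minimizers by any edge penalties of subexponential spread (Theorem~\ref{thm:lower}).

\item We give random weights, arranged in $\lceil\log_2n\rceil$ widely separated levels, which attain the upper bound in~\eqref{eq:main} with probability at least $\frac12$. With spread $2^{O(n^3\log n)}$, the same construction is locally exact for \emph{all} uncertainty sets on $V$ at once. This yields a model with local and global equivalence and no auxiliary variables (Theorem~\ref{thm:upper}).
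\end{itemize}

Some of the ingredients have precedents. The lower bound exploits the fact that fractional covering problems on hypergraphs of rank three, unlike those on graphs, can have optimal values with arbitrary denominators~\cite{CFGG}. We need a version for arbitrary given weights, which we prove from scratch. The upper bound is in the spirit of the isolation lemma~\cite{MVV}. It uses the classical monotonicity argument of comparative statics~\cite{Samuelson} and two counting theorems~\cite{Milnor,RBG}.

Section~\ref{sec:lower} treats the example and the lower bound, Section~\ref{sec:upper} treats the upper bound, and Section~\ref{sec:conclusion} lists what remains open.

\section{Subexponential penalties lead to spurious local solutions}\label{sec:lower}

\subsection{Removing the normalization; a second-order test}

It is often convenient to work on the orthant, with
\[
\Psi(\x):=\Phi(\x)-\e\T\x=\sum_{i\in V}\big(\tfrac12x_i^2-x_i\big)+P(\x)\,,\qquad\x\in\R^n_+\,.
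\]

\begin{lemma}\label{lem:orthant}
The (strict) local minimizers of $\Psi$ on $\R^n_+$ are exactly the points $\x/(2\Phi(\x))$, where $\x$ is a (strict) local minimizer of~\eqref{eq:plain}. For a common clique $C$, the point $\x(C)$ is mapped to $\e_C$.
\end{lemma}

\begin{proof}
The origin is not a local minimizer of $\Psi$. For $\x\in\Delta^V$ and $t>0$,
\[
\Psi(t\x)=\Phi(\x)\Big(t-\frac1{2\Phi(\x)}\Big)^2-\frac1{4\Phi(\x)}\,.
\]
The claim follows because $\Phi$ is continuous and positive on $\Delta^V$.
\end{proof}

\begin{lemma}\label{lem:sosc}
Let $\Qb$ be a symmetric matrix, and let $\hat\x$ be a positive vector at which all $p_B$, $B\in\UU$, take the same value. Let $\lambda_B>0$, $B\in\UU$, have sum $1$, and put $\Hb:=\Qb+\sum_B\lambda_B\nabla^2p_B$. Suppose that
\begin{itemize}
\item[(i)] $\Hb\hat\x$ is a multiple of $\e$;
\item[(ii)] $\dd\T\Hb\dd>0$ for every $\dd\ne0$ such that $\e\T\dd=0$ and $\nabla p_B(\hat\x)\T\dd$ does not depend on $B$.
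\end{itemize}
Then $\hat\x/\e\T\hat\x$ is a strict local minimizer of $\frac12\x\T\Qb\x+P(\x)$ on $\Delta^V$.
\end{lemma}

\begin{proof}
The hypotheses are unaffected by scaling $\hat\x$. For $\e\T\hat\x=1$, they are the second-order sufficient conditions~\cite[Theorem~12.6]{NW}, with strict complementarity, for the epigraphic problem
\[
\min\big\{\tfrac12\x\T\Qb\x+\nu:\ \e\T\x=1,\ p_B(\x)\le\nu\text{ for all }B\in\UU\big\}\,.\qedhere
\]
\end{proof}

For fixed $\x$, the unique best $\y$ in~\eqref{eq:full} is given by $y_i=\min\{1,x_i/\eps\}$. Hence every strict local minimizer on $\Delta^V$ of
\begin{equation}\label{eq:reduced}
\Phi(\x)-\frac1{2\gamma}\sum_{i\in V}\min\{1,x_i/\eps\}^2
\end{equation}
gives a strict local minimizer of~\eqref{eq:full}.

\begin{proposition}\label{prop:nine}
Let $\UU=\{B_1,B_2\}$ be as in Section~\ref{subsec:prelim}, and let all weights equal $w=2(1+\beta)$ with $\beta>0$. Then the point $\x$ in~\eqref{eq:nine} is a strict local minimizer of~\eqref{eq:plain}. If $\eps<1/12$, then $(\x,\e)$ is a strict local minimizer of~\eqref{eq:full} for every $\gamma>0$.
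\end{proposition}

\begin{proof}
Let $\Ab_1,\Ab_2$ be the adjacency matrices of the edge sets $B_1,B_2$. Then $\Ab_2\x=\frac12\e$, while $\Ab_1\x$ equals $\frac13$ on $Q$ and $\frac23$ elsewhere. Thus $\x\T\Ab_1\x=\x\T\Ab_2\x=\frac12$. With $\lambda_{B_1}=1/(4w)$ we have $\Hb=\Ib+\frac14\Ab_1+(w-\frac14)\Ab_2$, and (i) holds because $\x+\frac14\Ab_1\x=\frac14\e$.

A direction $\dd$ as in (ii) sums to zero both on $Q$ and on $V\setminus Q$. Hence $\dd\T\Ab_2\dd=0$, and
\[
\dd\T\Ab_1\dd=\sum_{i\in Q}\delta_i^2-\sum_{j=1}^3\Big(\sum_{i\in T_j}\delta_i\Big)^2\ge-3\|\dd\|^2\,.
\]
So $\dd\T\Hb\dd\ge\frac14\|\dd\|^2$, and Lemma~\ref{lem:sosc} applies. If $\eps<1/12$, the sum in~\eqref{eq:reduced} is constant near $\x$.
\end{proof}

\subsection{The role of a star with one chord}

We now let the weights be arbitrary. The missing edges in our construction form a star, together with one chord joining two leaves. Without the chord, one could scale the center up and the leaves down at no change in the penalty, and there would be no local minimizer. The chord blocks this motion, but only at one particular ratio of center to leaves. The task is to make the first-order conditions hold at that ratio, with all multipliers positive. To this end we tune a sum over the leaves into an exponentially narrow window.

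The parameter $d$ below allows us to treat both models together. It will be $1$ for~\eqref{eq:plain} and $1-1/(\gamma\eps^2)$ for~\eqref{eq:full}.

\begin{proposition}\label{prop:star}
Let $\mu\in\irg{10^6}n$, $\ell:=\lfloor\mu/60000\rfloor$, $d\in\R$ and $D:=\max\{1,|d|\}$. Suppose that $\spr(\w)\le2^\ell$, and that for some vertex $a$ at least $\mu/3$ vertices $i$ satisfy $w_{ai}\ge\mu D/2$. Then there are $\UU\in\FU(n,\mu,3)$, a set $\emptyset\ne S\subsetneq V$ and a vector $\hat\x$ with $P(\hat\x)>0$ and
\begin{equation}\label{eq:sizes}
0<\hat x_i<\min\Big\{1,\frac{\mu}{2w_{\min}}\Big\}\quad(i\in S)\,,\qquad\hat x_i=1\quad(i\notin S)\,,
\end{equation}
such that $\hat\x/\e\T\hat\x$ is a strict local minimizer on $\Delta^V$ of
\begin{equation}\label{eq:phid}
\frac d2\sum_{i\in S}x_i^2+\frac12\sum_{i\notin S}x_i^2+P(\x)\,.
\end{equation}
\end{proposition}

\begin{proof}
Note that $\ell\ge16$, and put $k:=10\ell$. Apart from $a$, we only use vertices with $w_{ai}\ge\mu D/2$. There are at least $20000\ell$ of them. Call $c_i:=1/w_{ai}$ the \emph{cost} of such a vertex.

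\medskip\noindent\textbf{Step 1: groups of nearly equal cost.}
As $0.99^{70}<\frac12$, the costs are covered by $70\ell$ disjoint intervals of the form $(0.99t,t]$. Within each interval, form as many disjoint groups of $60$ vertices as possible. This gives at least $20000\ell/60-70\ell\ge12\ell$ groups. The \emph{scale} of a group is its largest cost.

List the scales as $b_1'\ge b_2'\ge\cdots$, and let $j_0$ minimize $(3/2)^jb_j'$. Then $(3/2)^{j_0-1}\le b'_1/b'_{j_0}\le2^\ell$, so $j_0-1\le2\ell$. Keep the $k$ consecutive groups starting at $j_0$, and renumber them from $1$ to $k$. Their scales satisfy
\begin{equation}\label{eq:scales}
b:=b_1\ge b_2\ge\dots\ge b_k\,,\qquad b_j\ge(2/3)^{j-1}b\,,
\end{equation}
and the costs in group $j$ lie in $[0.99b_j,b_j]$. Put $\bar b:=\sum_jb_j$, so that $b\le\bar b\le kb$.

Split group $j$ into \emph{blocks} $X_j,Y_j,Z_j$ of sizes $8,8,12$, a set of $31$ \emph{coarse} vertices, and one \emph{fine} vertex. There is one more block $X_0$, initially empty. In Step~3, some coarse and fine vertices will be added to the blocks $X_j$. A vertex that belongs to a block is a \emph{leaf}. For a leaf $i$ define
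\[
\pi_i:=\begin{cases}2^{-j}&\text{if }i\in X_j\text{ or }i\in Y_j\,,\\1-2^{-j}&\text{if }i\in Z_j\,,\end{cases}\qquad v_i:=\pi_ic_i\,.
\]

\medskip\noindent\textbf{Step 2: the chord.}
Fix $i_1\in Y_1$ and $i_2\in Y_\ell$, and let
\[
\kappa_j:=2^jw_{i_1i_2}v_{i_1}v_{i_2}=2^{j-\ell-1}\,\frac{w_{i_1i_2}}{w_{ai_2}}\,c_{i_1}\,.
\]
The bound on the spread gives $\kappa_1\le b$ and $\kappa_{3\ell}\ge0.99\cdot2^{\ell-1}b>150\ell b\ge15\bar b$. So there is $j_*\in\irg1{3\ell}$ for which $\kappa:=\kappa_{j_*}$ satisfies
\[
15\bar b<\kappa\le30\bar b\,.
\]
Put $\pi_*:=2^{-j_*}$ and fix $i_3\in Z_{j_*}$. From $b\le2/(\mu D)$ we get $D\kappa\le600\ell/\mu\le0.01$. Therefore
\begin{equation}\label{eq:h}
h(v):=v\big(1+d(\kappa-v)\big)\in[0.99v,\,1.01v]\qquad\text{for }0\le v\le\kappa\,.
\end{equation}

\medskip\noindent\textbf{Step 3: tuning.}
Let $\eta:=2(2/3)^kb$. We enlarge the blocks $X_j$ in such a way that
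\begin{equation}\label{eq:window}
0<\sum_{i\text{ leaf}}h(v_i)-\kappa<\eta\,,
\end{equation}
and that, for every $j\ge1$, the vertices added to $X_j$ have total cost at most $2.1b_j$.

Call $\kappa+\eta-\sum_{i\text{ leaf}}h(v_i)$ the \emph{deficit}. Initially it is positive, because group $j$ contributes at most $1.01(12+4\cdot2^{-j})b_j<15b_j$ to the sum. Putting all coarse vertices into $X_0$ would add at least $31\cdot0.99^2\,\bar b>\kappa+\eta$. We put them into $X_0$ one at a time, and stop just before the deficit would cease to be positive. The deficit $\rho_0$ then satisfies $0<\rho_0\le1.01b$.

For $g=1,\dots,k$ in turn, consider the fine vertex of group $g$, and let $c$ be its cost. Put it into $X_j$ for the least $j\in\irg0g$ with $h(2^{-j}c)<\rho_{g-1}$, and leave it unused if there is no such $j$. Let $\rho_g>0$ be the resulting deficit. We show by induction that $\rho_g\le1.01(2/3)^gb$.
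\begin{itemize}
\item If the vertex is unused, then $\rho_g=\rho_{g-1}\le h(2^{-g}c)\le1.01\cdot2^{-g}b$.
\item If $j=0$, then $h(c)\ge0.98(2/3)^{g-1}b\ge\rho_{g-1}/3$ by~\eqref{eq:scales}, so $\rho_g\le\frac23\rho_{g-1}$.
\item If $j\ge1$, then minimality of $j$ gives
\begin{equation}\label{eq:minimal}
\rho_{g-1}\le h(2^{1-j}c)\le2.02\cdot2^{-j}c\le3h(2^{-j}c)\,,
\end{equation}
and again $\rho_g\le\frac23\rho_{g-1}$.
\end{itemize}
Thus $0<\rho_k<\eta$, which is~\eqref{eq:window}.

Now fix $j\ge1$, and suppose that the first vertex added to $X_j$ comes from group $g$. Then $g\ge j$, so its cost is at most $b_j$. Since the deficit stays positive, \eqref{eq:minimal} shows that the total cost $c^+$ added to $X_j$ satisfies $0.99\cdot2^{-j}c^+<\rho_{g-1}\le2.02\cdot2^{-j}b_j$. Hence $c^+\le2.1b_j$.

\medskip\noindent\textbf{Step 4: the scenarios and the point.}
A \emph{type} is one of the following lists of blocks:
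\[
(X_0)\,,\qquad(X_j,Z_j)\,,\qquad(Y_j,Z_j)\,,\qquad(X_j,Y_j,Z_{j-1})\qquad(j\in\irg1k)\,,
\]
where $Z_{j-1}$ is omitted for $j=1$. For every type and every set $I$ consisting of one leaf from each of its blocks, $\UU$ contains the \emph{star scenario} $B(I):=\{ai:i\in I\}$. Note that $\sum_{i\in I}\pi_i=1$. The only other scenario is
\[
B_*:=\{i_1i_2,\ ai_3\}\,.
\]
As $|X_0|\le32k$ and $\sum_{j\ge1}|X_j|\le9k$, we have $|\UU|\le32k+108\cdot9k+96k+1\le\mu$. So $\UU\in\FU(n,\mu,3)$. Let $S$ consist of $a$ and the leaves. Then $|S|\le60k+1<n$.

With sums taken over the leaves, define
\[
A_1:=\sum_iv_i\,,\quad A_2:=\sum_iv_i^2\,,\quad\varphi:=\frac{\sum_ih(v_i)-\kappa}{\kappa+A_1}\,,\quad u:=\frac1{1-\varphi+d\kappa}\,,\quad\alpha:=\kappa u\,.
\]
By~\eqref{eq:window} we have $0<\varphi<\eta/\kappa<0.01$, and so $0<u<1.03$. Since $\sum_ih(v_i)=(1+d\kappa)A_1-dA_2$, the definition of $\varphi$ can be rewritten as
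\begin{equation}\label{eq:balance}
A_1-duA_2=\alpha(1+\varphi)\,.
\end{equation}
Set $\hat x_a:=\alpha$, $\hat x_i:=uv_i$ for the leaves, and $\hat x_i:=1$ outside $S$. On $S$ we have $\hat x_i\le1.03\kappa\le309\ell b<\mu b/2$, which gives~\eqref{eq:sizes}. With $\tau:=\alpha u>0$,
\begin{equation}\label{eq:monomials}
w_{ai}\hat x_a\hat x_i=\tau\pi_i\quad\text{for every leaf }i\,,\qquad w_{i_1i_2}\hat x_{i_1}\hat x_{i_2}=\tau\pi_*\,.
\end{equation}
Consequently $p_B(\hat\x)=\tau$ for all $B\in\UU$.

\medskip\noindent\textbf{Step 5: the multipliers.}
Put $\lambda_{B_*}:=\varphi/\pi_*>0$. Define the reduced cost of a leaf by
\[
\tilde c_i:=c_i(1-d\hat x_i)-\chi_i\,,\quad\text{where}\quad\chi_{i_1}:=\frac{\alpha\varphi}{\pi_{i_1}}\,,\quad\chi_{i_2}:=\frac{\alpha\varphi}{\pi_{i_2}}\,,\quad\chi_{i_3}:=\frac{\alpha\varphi}{\pi_*}\,,
\]
and $\chi_i:=0$ for the other leaves. For every leaf, $|d\hat x_i|\le1.03Db<0.01$. Moreover $\alpha\varphi<1.03\eta$ and $c_i\ge2^{-\ell}b$, so that
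\[
\chi_i/c_i\le1.03\cdot2^{4\ell}\eta/b=2.06\big(16(2/3)^{10}\big)^\ell<0.01\,.
\]
This is where the narrow window~\eqref{eq:window} is needed. We conclude that $0.98c_i\le\tilde c_i\le1.01c_i$.

Write $\tilde c(X)$ for the total reduced cost of a block $X$. For $j\ge1$, the block sizes and the bound $2.1b_j$ from Step~3 give
\[
\min\{\tilde c(X_j),\tilde c(Y_j)\}\ge7.7b_j\,,\qquad3b_j\le\tilde c(X_j)+\tilde c(Y_j)-\tilde c(Z_j)\le7b_j\,.
\]
Indeed, $16\cdot0.97-12\cdot1.01>3$ and $18.1\cdot1.01-12\cdot0.97<7$. Define
\[
t_{k+1}:=0\,,\qquad t_j:=\tfrac12\big(\tilde c(X_j)+\tilde c(Y_j)-\tilde c(Z_j)+t_{j+1}\big)\quad(j=k,\dots,1)\,.
\]
Since the scales are nonincreasing, backward induction gives $0<t_j\le7b_j$.

Assign to the four types in Step~4 the masses
\[
\tilde c(X_0)\,,\qquad\tilde c(X_j)-t_j\,,\qquad\tilde c(Y_j)-t_j\,,\qquad t_j\,,
\]
respectively. Every type that contains a scenario has positive mass, and the masses of the types involving a block $X$ add up to $\tilde c(X)$. For a scenario $B(I)$ whose type has mass $\omega$, let
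\[
\lambda_{B(I)}:=\frac\omega\alpha\prod_{i\in I}\frac{\tilde c_i}{\tilde c(\text{block of }i)}>0\,.
\]
Then
\begin{equation}\label{eq:cover}
\alpha\sum_{I\ni i}\lambda_{B(I)}=\tilde c_i\quad\text{for every leaf }i\,.
\end{equation}
Multiply~\eqref{eq:cover} by $\pi_i$ and sum over the leaves. Using $\pi_{i_3}=1-\pi_*$ and then~\eqref{eq:balance}, we find
\[
\alpha\sum_{B\in\UU}\lambda_B=\sum_i\pi_i\tilde c_i+\frac{\alpha\varphi}{\pi_*}=A_1-duA_2-\alpha\varphi=\alpha\,.
\]
So the multipliers have sum $1$.

Let $\Qb$ be the diagonal matrix with entries $d$ on $S$ and $1$ elsewhere, and let $\Hb$ be as in Lemma~\ref{lem:sosc}. We claim that $\Hb\hat\x=\e$. Outside $S$ this is clear. For a leaf $i$, \eqref{eq:monomials} shows that $B_*$ contributes $\chi_i/c_i$ to $[\Hb\hat\x]_i$. Hence, by~\eqref{eq:cover},
\[
[\Hb\hat\x]_i=d\hat x_i+(\tilde c_i+\chi_i)/c_i=1\,.
\]
At the center, $\partial_ap_B(\hat\x)$ equals $u$ for a star scenario and $u(1-\pi_*)$ for $B_*$. Hence
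\[
[\Hb\hat\x]_a=d\alpha+u(1-\lambda_{B_*}\pi_*)=u(d\kappa+1-\varphi)=1\,.
\]

\medskip\noindent\textbf{Step 6: the second-order condition.}
Let $\dd\ne0$ satisfy $\nabla p_B(\hat\x)\T\dd=2\tau\nu$ for some $\nu\in\R$ and all $B\in\UU$. Write $\delta_i=(\nu+\zeta_i)\hat x_i$ for $i\in S$, and put $\psi_i:=\pi_i(\zeta_a+\zeta_i)$ for the leaves. By~\eqref{eq:monomials},
\[
\sum_{i\in I}\psi_i=0\quad\text{for every star scenario }B(I)\,,\qquad\pi_*(\zeta_{i_1}+\zeta_{i_2})+\psi_{i_3}=0\,.
\]
Thus $\psi$ vanishes on $X_0$. Suppose that $j=1$, or that $\psi$ vanishes on $Z_{j-1}$. Take one leaf from each of $X_j,Y_j,Z_j$. Any two of their three $\psi$-values sum to zero, so all three vanish. By induction $\psi=0$, that is, $\zeta_i=-\zeta_a$ for every leaf. The equation for $B_*$ now gives $\zeta_a=0$.

Therefore $\dd$ agrees with $\nu\hat\x$ on $S$. The matrix $\Hb$ is block diagonal, with the identity as its block on $V\setminus S$, and $\Hb\hat\x=\e$. It follows that
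\[
\dd\T\Hb\dd=\nu^2\sum_{i\in S}\hat x_i+\sum_{i\notin S}\delta_i^2>0\,.
\]
Lemma~\ref{lem:sosc} completes the proof.
\end{proof}

\subsection{The lower bound on the spread}

\begin{theorem}\label{thm:lower}
Let $\mu\in\irg{10^6}n$, and let $\w$ be positive weights with $\spr(\w)\le2^{\mu/10^5}$.
\begin{itemize}
\item[(a)] There is $\UU\in\FU(n,\mu,3)$ for which $\w$ is not locally exact.
\item[(b)] If $w_{\min}\ge\mu/2$, there is $\UU\in\FU(n,\mu,3)$ for which~\eqref{eq:plain} has a strict local minimizer with support $V$, although $V$ is not a common clique.
\item[(c)] If $\gamma>0$ and $\eps\in(0,1/n]$ satisfy~\eqref{eq:range}, the conclusion of (b) holds for problem~\eqref{eq:full}.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\mu/10^5\le\lfloor\mu/60000\rfloor$, the spread is as required in Proposition~\ref{prop:star}. Assertion (b) is that proposition with $d=1$.

For (a), fix a vertex $a$. If at least $\mu/3$ vertices $i$ satisfy $w_{ai}\ge\mu/2$, the proposition applies again. Otherwise there is a set $I\not\ni a$ of $\lceil\mu/2\rceil$ vertices with $w_{ai}<\mu/2$. Take the scenarios $\{ai\}$, $i\in I$. Then $C:=V\setminus I$ is a maximal common clique, but for small $t>0$,
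\[
\Psi\Big(\e_C+t\sum_{i\in I}\frac{\e_i}{w_{ai}}\Big)-\Psi(\e_C)=t\Big(1-\sum_{i\in I}\frac1{w_{ai}}\Big)+O(t^2)<0\,.
\]
By Lemma~\ref{lem:orthant}, $\x(C)$ is not a local minimizer of~\eqref{eq:plain}.

For (c), put $d:=1-1/(\gamma\eps^2)$. Condition~\eqref{eq:range} gives
\[
w_{\min}>\frac1{2\eps^2}+\frac n{2\gamma\eps^2}\ge\frac n2\Big(1+\frac1{\gamma\eps^2}\Big)\ge\frac{\mu D}2\,,
\]
so Proposition~\ref{prop:star} applies. By~\eqref{eq:sizes}, we have $1\le\e\T\hat\x<n$, and $\hat x_i<\mu\eps^2\le\eps$ on $S$. The coordinates of $\hat\x/\e\T\hat\x$ are therefore smaller than $\eps$ on $S$ and larger than $1/n\ge\eps$ elsewhere. Near this point, the functions~\eqref{eq:reduced} and~\eqref{eq:phid} differ by a constant, and (c) follows.
\end{proof}

\section{Exponential penalties lead to local equivalence}\label{sec:upper}

\subsection{Preliminaries}

We use the following results from real algebraic geometry.
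\begin{itemize}
\item[(F1)] A set defined from semialgebraic sets by a first-order formula is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is $C^1$ outside a finite set. Two points in the same connected component of a semialgebraic set are joined in it by a continuous semialgebraic path. See~\cite{BCR,vdD}.
\item[(F2)] The common real zero set of any polynomials of degree at most $q$ in $N$ variables has at most $q(2q-1)^{N-1}$ connected components~\cite{Milnor}.
\item[(F3)] For $M$ polynomials $f_1,\dots,f_M$ of degree at most $q$ in $N$ variables, the set $\{j:f_j(\z)=0\}$ takes at most $\binom{Mq+N}N$ different values as $\z$ ranges over $\R^N$~\cite{RBG}.
\end{itemize}

Call a local minimizer $\x$ of $\Psi$ \emph{spurious} if $P(\x)>0$. For large weights, these points are the only obstacle to local exactness.

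\begin{lemma}\label{lem:easy}
If $w_{\min}>2n$ and $\Psi$ has no spurious local minimizer, then $\w$ is locally exact for $\UU$, and all local minimizers of~\eqref{eq:plain} are strict.
\end{lemma}

\begin{proof}
Let $\x$ be a local minimizer of $\Psi$. Its support $C$ is a common clique. On the face of the orthant given by any common clique $C'\supseteq C$, we have $\Psi(\x)=\sum_{i\in C'}(\frac12x_i^2-x_i)$, whose only local minimizer is $\e_{C'}$. So $\x=\e_C$ and $C$ is maximal.

Conversely, let $C$ be a maximal common clique, and let $\x\ge0$ satisfy $x_i\ge\frac12$ on $C$. Each $j\notin C$ is joined to $C$ by a missing edge of some scenario, so $P(\x)\ge\frac12w_{\min}x_j$. Therefore
\[
\Psi(\x)-\Psi(\e_C)\ge\frac12\sum_{i\in C}(x_i-1)^2+\Big(\frac{w_{\min}}{2n}-1\Big)\sum_{j\notin C}x_j\,,
\]
which is positive unless $\x=\e_C$. Now apply Lemma~\ref{lem:orthant}.
\end{proof}

\subsection{Random weights on separated levels}

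Label vertex $i$ by the binary expansion of $i-1$, using $\lceil\log_2n\rceil$ digits. The \emph{level} $L(ij)\in\irg1{\lceil\log_2n\rceil}$ is the first position at which the labels of $i$ and $j$ differ. The pairs of any one level form a bipartite graph. For $K>1$ and $\bm\theta\in\R^n$, let
\begin{equation}\label{eq:weights}
w_{ij}:=K^{L(ij)}\exp(\theta_i+\theta_j)\,.
\end{equation}
We will draw $\bm\theta$ uniformly from $[0,1]^n$, in which case $K^{L(ij)}\le w_{ij}\le8K^{L(ij)}$.

Throughout this subsection, $\UU$ is a fixed set of $m$ scenarios whose missing edges together cover $s\ge2$ vertices. Every other vertex enters $\Psi$ only through its own term $\frac12x_i^2-x_i$. We discard those vertices and work in $\R^s$.

Let $\x$ be a local minimizer of $\Psi$, and put $\tau:=P(\x)$. Apply the first-order condition for a finite maximum to the positive coordinates of $\x$. Together with Carath\'eodory's theorem, it yields a subfamily $\UU'\subseteq\UU$ of at most $s+1$ scenarios and multipliers $\lambda_B\ge0$ such that
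\begin{equation}\label{eq:kkt}
\sum_{B\in\UU'}\lambda_B=1\,,\quad p_B(\x)=\tau\ \ (B\in\UU')\,,\quad x_i\Big(x_i-1+\sum_{B\in\UU'}\lambda_B\,\partial_ip_B(\x)\Big)=0\ \ \text{for all }i\,.
\end{equation}
For $\bm\sigma\in\{-1,0,1\}^s$ define
\[
g_{\bm\sigma}(\x):=\sum_i\sigma_i(x_i-x_i^2)\,,\qquad q_{\bm\sigma}(\x):=\sum_i\sigma_i^2(x_i-2x_i^2)\,.
\]
The next lemma shows that a spurious minimizer is almost perfectly balanced between the two sides of one level. The lemma after it shows that a random $\bm\theta$ is unlikely to permit such a balance.

\begin{lemma}\label{lem:balance}
Let $\sqrt K\ge32s^6$ and $\bm\theta\in[0,1]^s$, and let $\x$ be a spurious local minimizer of $\Psi$. Then there are a nonzero $\bm\sigma\in\{-1,0,1\}^s$ and a pair $ab$ such that, with $T:=K^{-L(ab)}$,
\begin{equation}\label{eq:balanced}
|g_{\bm\sigma}(\x)|\le\frac{s^4T}{\sqrt K}\qquad\text{and}\qquad q_{\bm\sigma}(\x)\ge\frac T{64s^4}\,.
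\end{equation}
\end{lemma}

\begin{proof}
Put $f_{ij}:=w_{ij}x_ix_j\sum_{B\in\UU':\,ij\in B}\lambda_B\ge0$. By~\eqref{eq:kkt},
\[
\sum_{ij}f_{ij}=\tau>0\,,\qquad\sum_{j\ne i}f_{ij}=x_i-x_i^2\quad\text{for all }i\,.
\]
In particular $f_{ij}\le\min\{x_i,x_j\}$. Also, $f_{ij}>0$ implies $f_{ij}\le w_{ij}x_ix_j\le\tau$. Call $i$ \emph{light} if $x_i\le\frac12$, and \emph{heavy} otherwise. A light vertex satisfies $x_i\le2(x_i-x_i^2)\le2\tau$. These facts give three bounds:
\begin{itemize}
\item[(i)] $f_{ij}\le\sqrt{\tau/w_{ij}}$ for every pair;
\item[(ii)] $f_{ij}\le2\tau/K$ if $i$ or $j$ is heavy;
\item[(iii)] $f_{ij}\le4w_{ij}\tau^2$ if both are light.
\end{itemize}
Choose $ab$ with $f_{ab}\ge\tau/s^2$. By (ii), both $a$ and $b$ are light. As $1/T\le w_{ab}\le8/T$, the bounds (iii) and (i) yield
\[
\frac T{32s^2}\le\tau\le s^4T\,.
\]
Hence $f_{ij}$ is at most $s^2T/\sqrt K$ if $L(ij)>L(ab)$, at most $2s^4T/K$ if the pair has a heavy end, and at most $32s^8T/K$ if both ends are light and $L(ij)<L(ab)$. In all three cases $f_{ij}\le s^2T/\sqrt K$.

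Let $\sigma_i:=0$ for heavy $i$. For light $i$, let $\sigma_i:=1$ or $-1$ according to the digit of its label at position $L(ab)$. Every pair not covered by the three cases has $\sigma_i+\sigma_j=0$. Since $g_{\bm\sigma}(\x)=\sum_{ij}(\sigma_i+\sigma_j)f_{ij}$, the first inequality in~\eqref{eq:balanced} follows.

Finally, light vertices satisfy $x_i\le2s^4/K\le\frac14$. Thus all terms of $q_{\bm\sigma}(\x)$ are nonnegative, and $q_{\bm\sigma}(\x)\ge x_a/2\ge\tau/(2s^2)\ge T/(64s^4)$.
\end{proof}

\begin{lemma}\label{lem:sweep}
Fix $\bm\theta^0\in\R^s$, $\bm\sigma\in\{-1,0,1\}^s$ and $\delta,c>0$. Let $J$ be the set of $t\in\R$ for which $\Psi$, with $\bm\theta=\bm\theta^0+t\bm\sigma$, has a local minimizer $\x$ satisfying $|g_{\bm\sigma}(\x)|\le\delta$ and $q_{\bm\sigma}(\x)\ge c$. Then $J$ has Lebesgue measure at most $2N\delta/c$, where $N:=5\cdot9^{2s+3}m^{s+1}$.
\end{lemma}

\begin{proof}
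We first show that $g_{\bm\sigma}$ decreases at rate at least $c$ along a branch of such minimizers. Then we bound the number of branches that can pass through a given value.

Use the coordinates $z_i:=\exp(\theta_i^0+t\sigma_i)x_i$. In these coordinates $\Psi=F(\z,t)+P_0(\z)$, where
\[
F(\z,t):=\sum_i\big(\tfrac12x_i^2-x_i\big)\,,\qquad P_0(\z):=\max_{B\in\UU}\sum_{ij\in B}K^{L(ij)}z_iz_j\,.
\]
The nonsmooth part $P_0$ does not depend on $t$. The function $F$ is smooth, with $\partial_tF=g_{\bm\sigma}(\x)$ and $\partial_t^2F=-q_{\bm\sigma}(\x)$.

Put $\xi:=\exp(t)$. Consider the triples $(\xi,\z,\varrho)$ with $\varrho>0$ such that $\z\geq 0$ minimizes $F(\cdot,t)+P_0$ over the points of $\R_+^s$ within distance $\varrho$ of $\z$, and such that the corresponding $\x$ satisfies the two inequalities of the lemma. They form a semialgebraic set. By (F1), apart from finitely many points, $J$ is a finite disjoint union of open intervals $I$, on each of which there is a $C^1$ selection $t\mapsto(\z(t),\varrho(t))$.

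For $t\in I$ and $t'$ close to $t$, the distance between $\z(t)$ and $\z(t')$ is less than both $\varrho(t)$ and $\varrho(t')$. Adding the two optimality inequalities cancels $P_0$ and leaves
\[
F(\z(t'),t')-F(\z(t'),t)-F(\z(t),t')+F(\z(t),t)\le0\,.
\]
Divide by $(t'-t)^2$ and let $t'\to t$, to get $\nabla_\z\partial_tF(\z(t),t)\T\z'(t)\le0$. Thus $g(t):=\partial_tF(\z(t),t)$ satisfies $g'(t)\le\partial_t^2F(\z(t),t)\le-c$. So $g(I)$ is a subinterval of $[-\delta,\delta]$ of length at least $c|I|$. It remains to show that each $v\ne0$ lies in at most $N$ of the sets $g(I)$, since then $c|J|\le2N\delta$.

Fix $v\ne0$ and one of the at most $m^{s+1}$ nonempty subfamilies $\UU'$ of size at most $s+1$. The weights have the form $w_{ij}=w^0_{ij}\xi^{\sigma_i+\sigma_j}$. Introduce a variable $\bar\xi$ to express negative powers of $\xi$. The equations~\eqref{eq:kkt}, together with $\xi\bar\xi=1$ and $g_{\bm\sigma}(\x)=v$, have degree at most $5$ in the at most $2s+4$ variables $(\x,\bm\lambda,\tau,\xi,\bar\xi)$. By (F2), their real solution set has at most $5\cdot9^{2s+3}$ connected components. It therefore suffices to prove that $\xi$ is constant on each component where it is positive.

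Take a continuous semialgebraic path in such a component, and let $E:=\sum_i(\frac12x_i^2-x_i)+\tau$. Differentiate the equations $p_B=\tau$ along the path, and average them with the coefficients $\lambda_B$. Outside finitely many points, this gives
\[
\dot E=\sum_i\Big(x_i-1+\sum_B\lambda_B\,\partial_ip_B\Big)\dot x_i+\frac{\dot\xi}\xi\sum_i\sigma_ix_i\sum_B\lambda_B\,\partial_ip_B\,.
\]
The path splits into finitely many pieces on which each $x_i$ is identically zero or never zero. On these pieces the first sum vanishes by~\eqref{eq:kkt}. Again by~\eqref{eq:kkt}, the second term equals $g_{\bm\sigma}(\x)\dot\xi/\xi=v\dot\xi/\xi$. So $E-v\log\xi$ is constant along the path. Both $E$ and $\xi$ are semialgebraic functions of the path parameter. If $\xi$ were not constant, the logarithm would be semialgebraic on an interval, which it is not.
\end{proof}

\begin{proposition}\label{prop:isolation}
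Let $\bm\theta$ be uniformly distributed in $[0,1]^n$. With the weights~\eqref{eq:weights}, the probability that $\Psi$ has a spurious local minimizer is at most $(4000m)^{2s}/\sqrt K$.
\end{proposition}

\begin{proof}
We may assume $\sqrt K\ge32s^6$, since otherwise the bound exceeds $1$. All events below are semialgebraic in the numbers $\exp(\theta_i)$, hence measurable.

Fix $\bm\sigma\ne0$ and a pair $ab$. There are at most $3^ss^2$ choices. On each line $\bm\theta^0+t\bm\sigma$, Lemma~\ref{lem:sweep} shows that a local minimizer satisfying~\eqref{eq:balanced} exists only for a set of $t$ of measure at most $128s^8N/\sqrt K$.

Choose $i$ with $\sigma_i\ne0$. Every $\bm\theta\in[0,1]^s$ can be written uniquely as $\bm\theta^0+t\bm\sigma$ with $\theta_i^0=0$. This change of variables preserves volume, and $\bm\theta^0$ lies in a box of volume at most $2^s$. By Fubini's theorem and Lemma~\ref{lem:balance}, the probability in question is at most
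\[
3^ss^2\cdot2^s\cdot\frac{128s^8N}{\sqrt K}=\frac{466560\,s^{10}\,486^s\,m^{s+1}}{\sqrt K}\,.
\]
For $s\ge2$ we have $466560\le684^s$ and $s^{10}\le40^s$. As $684\cdot40\cdot486<4000^2$, the claim follows.
\end{proof}

\subsection{Going uniform: one choice of weights for all uncertainty sets}

There are doubly exponentially many uncertainty sets, so a direct union bound would require doubly exponential weights. The following proof avoids this by passing to families of active scenarios.

\begin{theorem}\label{thm:upper}
Let $\bm\theta$ be uniformly distributed in $[0,1]^n$, and define $\w$ by~\eqref{eq:weights}.
\begin{itemize}
\item[(a)] Let $\BB$ be a set of at most $M$ scenarios, and let $K=(4000M)^{8n}$. With probability at least $\frac12$, the weights are locally exact for all nonempty $\UU\subseteq\BB$ simultaneously.
\item[(b)] Let $m\in\irg1n$ and $r\ge1$, and let $K=(4000n)^{14rm}$. With probability at least $\frac12$, the weights are locally exact for all $\UU\in\FU(n,m,r)$ simultaneously.
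\end{itemize}
On these events all local minimizers are strict. In both cases $\spr(\w)\le w_{\max}\le8K^{\lceil\log_2n\rceil}$.
\end{theorem}

\begin{proof}
Since $w_{\min}\ge K>2n$, Lemma~\ref{lem:easy} reduces the task to excluding spurious local minimizers of $\Psi$.

For (a), suppose that $\x$ is a spurious local minimizer for some $\UU\subseteq\BB$, with penalty $\tau>0$. Let
\[
\UU^*:=\{B\in\BB:p_B(\x)=\tau\}\,.
\]
Near $\x$, the penalty of $\UU$ is attained by scenarios active at $\x$, and these belong to $\UU^*$. So near $\x$ the penalty of $\UU^*$ is at least that of $\UU$, with equality at $\x$. Hence $\x$ is a spurious local minimizer for $\UU^*$ as well.

With $z_i=\exp(\theta_i)x_i$, the family $\UU^*$ records which of the polynomials
\[
\sum_{ij\in B}K^{L(ij)}z_iz_j-\tau\,,\qquad B\in\BB\,,
\]
vanish at $(\z,\tau)\in\R^{n+1}$. These polynomials do not depend on $\bm\theta$. By (F3), $\UU^*$ belongs to a fixed list of at most $\binom{2M+n+1}{n+1}\le(2M+1)^{n+1}\le(3M)^{2n}$ families. Applying Proposition~\ref{prop:isolation} to those which contain a missing edge, we bound the probability of failure by
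\[
(3M)^{2n}(4000M)^{2n}/\sqrt K\le\tfrac12\,.
\]

For (b), there are at most $n^{2r}$ scenarios with at most $r$ missing edges, so $|\FU(n,m,r)|\le n^{2rm}$. The missing edges of each member cover at most $2rm$ vertices. By Proposition~\ref{prop:isolation}, the probability of failure is at most $n^{2rm}(4000m)^{4rm}/\sqrt K\le\frac12$.
\end{proof}

The bounds announced in Section~\ref{subsec:contrib} now follow. The lower bound in~\eqref{eq:main} is Theorem~\ref{thm:lower}(a). The upper bound is Theorem~\ref{thm:upper}(b) if $m\le n$, and Theorem~\ref{thm:upper}(a) with $M=n^{2r}$ if $m>n$. Taking for $\BB$ all $2^{\binom n2}$ scenarios gives weights of size $2^{O(n^3\log n)}$ that are locally exact for every uncertainty set on $V$. Likewise, if the adversary may add or delete at most $r$ edges of an arbitrary fixed graph, then $M\le n^{2r}$, and weights of size $2^{O(rn\log^2n)}$ suffice.

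\section{Conclusion}\label{sec:conclusion}

For a single graph, a constant penalty makes the local solutions of the regularized Motzkin--Straus program correspond to the maximal cliques. Against an adversary, the same correspondence can be obtained in~\eqref{eq:plain} by choosing edge penalties alone. But if the adversary may hold $n$ graphs, each missing only three edges, the penalties must differ by a factor exponential in $n$. Thus this way of extending the local theory is possible in principle, while its coefficient range limits its numerical use on large graphs.

Some questions remain. The exponents in~\eqref{eq:main} differ by a factor $O(r\log^2n)$, and for unrestricted scenarios we only know that the exponent lies between $\Omega(n)$ and $O(n^3\log n)$. Our weights are random real numbers, and an explicit choice would be of interest. Finally, the lower bound concerns weights attached to pairs of vertices and required to work for a whole class of uncertainty sets. It does not cover weights that vary with the scenario, or random weights that need only succeed against one uncertainty set fixed in advance.

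\end{document}
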